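\documentclass[a4paper,11pt]{amsart}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\avg}{{\mathbb E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\Ber}{\mathrm{Bernoulli}}
\newcommand{\PDS}{\mathsf{PDS}}
\newcommand{\ALG}{\textup{ALG}}
\newcommand{\cc}{\textup{\textsf{Planted Query-Cluster}}}
\allowdisplaybreaks

\title{Computational Query Complexity of Clustering with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

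\begin{abstract}
A set of $n$ elements hides $k$ clusters. A noisy similarity matrix is
available for free, and an oracle can be paid to say whether two elements are in
the same cluster. Mazumdar and Saha showed that $\tilde O(k^2/h)$ queries
suffice, where $h$ is the squared Hellinger divergence between the intra-cluster
and inter-cluster similarities. Their matching lower bound uses clusters of size
about $1/h$. When the clusters are larger by a logarithmic factor, the matrix
alone determines them, and no information theoretic lower bound is possible. Are
the queries then needed at all?

We show that they are needed for computational reasons. Our main result is an
unconditional query elimination theorem, for equal clusters together with a
possibly vanishing fraction of singletons, and similarities with bounded
likelihood ratio. It converts any algorithm with $Q$ adaptive queries into a
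query-free algorithm for planted dense subgraph, at a cost in time that is
exponential in about $Q/k^2$ rather than in $Q$. As a consequence, in the whole
range between the information theoretic and the Kesten--Stigum thresholds, the
query complexity of polynomial-time clustering is $k^2/h$ up to a factor
$n^{o(1)}$. This consequence assumes the planted clique hypothesis when $h$ is
constant, and the conjectured subexponential hardness of planted dense subgraph
when $h$ is polynomially small. In the latter case an algorithm must spend either
about $k^2/h$ queries or about $\exp(1/h)$ time, and either one is enough. At the
level of exponents, $Q$ queries move the threshold for efficient recovery from
$h\approx k^2/n$ to $h\approx k^2/(n+Q)$.
\end{abstract}

\maketitle

\section{Introduction}

In clustering with an oracle, we have to recover a hidden partition of $n$
elements by asking whether chosen pairs lie in the same cluster. With $k$
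clusters and nothing else to go on, this takes $\Theta(nk)$ queries. Mazumdar and
Saha \cite{ms17} added \emph{side information} to the model. This is a matrix $W$
of independent similarity values, distributed as $f_+$ inside clusters and as
$f_-$ across them. Write
\[
h=\cH^2(f_+\|f_-)=\frac12\sum_w\Big(\sqrt{f_+(w)}-\sqrt{f_-(w)}\Big)^2 .
\]
They gave an efficient algorithm with $O(k^2\log n/h)$ queries, and a worst-case
lower bound of $\Omega(\min\{nk,k^2/h\})$.

The two bounds agree, but they speak about different inputs. The lower bound is
proved with clusters of size about $1/h$, which are too small for the matrix to
be of any help. The algorithm saves queries only on clusters larger than
$\log n/h$. If all clusters have one size that is a large enough multiple of
$\log n/h$, then exhaustive search recovers them from $W$ with \emph{zero}
queries. So on the inputs for which side information is useful, the known bounds
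leave everything between $0$ and $k^2/h$ open. On these inputs a query supplies
no information that the matrix lacks, and all it can do is save computation. This
paper determines how many queries that takes.

\vspace{0.1in}
\noindent{\bf A Motivating Application: Entity Resolution on a Budget.}
Crowdsourced entity resolution groups records that describe the same object by
putting pairwise questions to people. The standard heuristics choose the
questions from the similarity matrix by simple rules \cite{wang13,ves14}, and one
measures how much has been resolved as the budget is spent \cite{fss16}. Machine
time is far cheaper than human time. It is therefore natural to hope that a
spectral method, a semidefinite program or a long search could read the whole
matrix, pick much better questions, and reuse what it learns about one entity to
resolve the others. We show that, in the hard range of parameters and under the
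hypotheses stated below, none of this saves a polynomial factor. Every cluster
costs about $k/h$ queries, and an algorithm that chooses its queries without
looking at the matrix already attains this cost. Our model allows for records
that have no duplicate, as real data sets do.

\vspace{0.1in}
\noindent{\bf Connection to community detection.}
With Bernoulli similarities, $k$ clusters of size $a$, and singletons, the matrix
$W$ follows the planted clustering model of Chen and Xu \cite{cx16}. This is the
stochastic block model (SBM) with some isolated nodes added. Up to logarithmic
factors, recovery is possible when $ah\gg1$, while efficient algorithms are known
when $a^2h\gg n$. For $ka=\Theta(n)$ the second condition reads $h\gg k^2/n$ and
is the Kesten--Stigum threshold \cite{dkmz11}. The range in between is believed
to be hard \cite{cx16}. Mazumdar and Saha asked how far oracle answers move the
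recovery threshold of the SBM. Corollary~\ref{cor:threshold} answers the
computational version of this question.

\vspace{0.1in}
\noindent{\bf Other related works.}
Computational lower bounds for same-cluster queries go back to Ashtiani, Kushagra
and Ben-David \cite{akb16}. They showed that $\Omega(\log k+\log n)$ queries are
needed to escape NP-hardness of $k$-means with a margin, and the distance between
this and their upper bound of order $k^2$ is pointed out in \cite{ms17}. Ailon et
al.\ \cite{abjk18} proved a bound of $k/\mathrm{polylog}(k)$ for approximate
$k$-means under the exponential time hypothesis. Both arguments remove the oracle
by trying all $2^Q$ sequences of answers. Such an argument cannot give more than
the logarithm of the time needed without queries, which in our problem is
$O(\log^2n/h)$. We are after a bound that is larger by a factor of about $k^2$.

Revealed labels in the SBM are studied in \cite{zmz14,kms16}, and adaptively
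chosen labels in \cite{gadde16}. Other works charge for access to the graph
itself \cite{rs19,hmp21,basu26}, whereas here the graph is free and the answers
are exact. Planted clique with leaked information is studied in
\cite{bb20,mardia21}, where the algorithm does not choose what is leaked.

Closest to our technique are the hardness amplification results for planted
clique of Hirahara and Shimizu \cite{hs24} and of Nagda and Raghavendra
\cite{nr25}. From them we take the idea of running a weak algorithm on many
noisier versions of one input. We need it for success probabilities as small as
$n^{-m}$, with $m$ a power of $n$, and we can afford to lose only a small
fraction of the exponent. For this we prove a variant of reverse
hypercontractivity \cite{borell82,mos13}. Entrywise changes of distribution and
cloning are standard in average-case reductions \cite{bbh19}. Guessing with a
biased coin in order to simulate an oracle is familiar from cryptography
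\cite{coron00}.

\vspace{0.1in}
\noindent{\bf Contributions.}
We study the following average-case form of the problem of \cite{ms17}.

\begin{problem}[\cc]\label{prob}
The set $V=[n]$ contains $k$ disjoint clusters $V_1,\dots,V_k$ of size $a$,
chosen uniformly at random. The other $\sigma n=n-ka$ elements are singletons.
Given the clusters, the entries $w_{u,v}=w_{v,u}$ of $W$ are independent over
pairs $u\neq v$, with distribution $f_+$ if $u,v$ lie in the same $V_i$ and $f_-$
otherwise. An algorithm reads $W$, asks at most $Q$ adaptive same-cluster
queries, and outputs a partition of $V$. It \emph{recovers} $V_i$ if $V_i$ is a
block of this partition.
\end{problem}

Note that $k$ does not count the singletons. The distributions $f_+\ne f_-$ have
a common support of size at most $n$. Algorithms are randomized, know all the
parameters, and may be nonuniform. Arithmetic operations and tosses of biased
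coins take unit time. Logarithms are natural.

\vspace{0.1in}
\noindent{\bf Upper Bound (Algorithms).}
The problem can be solved by spending queries or by spending time.

\begin{theorem}\label{thm:ub}
Let $ah\ge40\log n$. Each of the following succeeds with probability $1-O(1/n)$.
\begin{itemize}
\item[(a)] If $\sigma\le1/2$, then for every $j\in\{1,\dots,k\}$ a
polynomial-time algorithm recovers $j$ clusters with
$O\big(jk\log n\,(\log n+1/h)\big)$ queries.
\item[(b)] An algorithm with running time $\exp(O(\log^2n/h))$ recovers all
clusters with no queries.
\end{itemize}
\end{theorem}

Part (a) adapts the seed-and-classify method of \cite{ms17} to singletons and to
partial recovery. Part (b) uses the enumeration of seeds that underlies the
subexponential algorithms for sparse PCA \cite{dkwb,hsv20}. We include them to
show that the lower bound is tight in both resources.

\vspace{0.1in}
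\noindent{\bf Lower Bound.}
Call $f_\pm$ \emph{$B$-bounded} if $1/B\le f_+/f_-\le B$ on the support. Put
\[
\psi=\frac{f_+}{f_-}-1,\qquad \Delta_+=\max\psi,\qquad \Delta_-=-\min\psi,
\qquad \chi^2=\avg_-\psi^2 ,
\]
where $\avg_\pm$ is expectation under $f_\pm$. Since
$2h=\avg_-[\psi^2/(1+\sqrt{1+\psi})^2]$ and
$\avg_-[(\Delta_+-\psi)(\psi+\Delta_-)]\ge0$, we have
\begin{equation}\label{eq:div}
\chi^2/(4B)\le 2h\le\chi^2\le\Delta_+\Delta_- .
\end{equation}
A sequence of pairs $f_\pm$ is \emph{regular} if it is $B$-bounded for a fixed
$B$ and $\Delta_+\Delta_-\le n^{o(1)}h$. All $B$-bounded Bernoulli pairs, sparse
or dense, are regular, because for them $\chi^2=\Delta_+\Delta_-$. So are all
$B$-bounded pairs with $\min f_-$ bounded away from zero, because
$\chi^2\ge\Delta_+\Delta_-\min f_-$.

In the \emph{planted dense subgraph} problem $\PDS(N,a,p,q)$, a uniformly random
set $S\subseteq[N]$ of size $a$ is hidden in a graph. Pairs inside $S$ are edges
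with probability $p$, and all other pairs with probability $q<p$, independently.
There is no oracle. An algorithm \emph{solves} the problem if it outputs $S$ with
probability at least $2/3$. The signal-to-noise ratio is
$\lambda=(p-q)^2/(q(1-q))$. For $C\ge1$ we associate with $f_\pm$ the densities
\begin{equation}\label{eq:pq}
q_C=\frac{y_C}{x_C+y_C},\quad p_C=(1+x_C)\,q_C,\qquad\text{where }
x_C=C\Delta_+,\quad y_C=\min\{1,C\Delta_-\}.
\end{equation}
For these, $\lambda=x_Cy_C$ lies between $\Delta_+\Delta_-$ and
$C^2\Delta_+\Delta_-$. For example, if $f_+=\Ber(p)$ and $f_-=\Ber(q)$ with
$q<q+C(p-q)\le1$, then $q_C=q$ and $p_C=q+C(p-q)$.

Our main theorem makes no hardness assumption.

\begin{theorem}[Query elimination]\label{thm:elim}
For all $B>1$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following
property. Let $f_\pm$ be $B$-bounded, $n\ge C$, $ah\ge C\log n$ and
$\sigma k\ge n^\epsilon$. Suppose that an algorithm for \cc\ runs in time $T$,
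asks at most $Q$ queries, and recovers at least $j\ge1/2$ clusters in
expectation. Then $\PDS(\sigma n+a,a,p_C,q_C)$ can be solved in time
\[
T\cdot n^{C\left(1+\frac{n^\epsilon Q}{\sigma^2jk}\right)} .
\]
\end{theorem}

The proof needs much less than recovery of a cluster. It is enough that the
algorithm \emph{locates} it, meaning that some output block contains at least
half of the cluster and has at most $\sigma n^{1-\epsilon}$ elements. (A
recovered cluster is located, since $a\le n/k\le\sigma n^{1-\epsilon}$.)

We combine Theorem~\ref{thm:elim} with two existing conjectures, neither of which
involves an oracle. In each, the claim is that no such algorithm succeeds along
an infinite sequence of admissible parameters with $N\to\infty$.

\begin{hypothesis}[Planted clique]\label{hyp:pc}
Fix $q\in(0,1)$ and $\epsilon>0$. No polynomial-time algorithm solves
$\PDS(N,a,1,q)$ with $N^\epsilon\le a\le N^{1/2-\epsilon}$.
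\end{hypothesis}

\begin{hypothesis}[Subexponential hardness]\label{hyp:pds}
Fix $\epsilon>0$. No algorithm with running time $\exp(\lambda^{-1+\epsilon})$
solves $\PDS(N,a,p,q)$ with $p/q=O(1)$, $1/a\le\lambda\le N^{-\epsilon}$ and
$a^2\lambda\le N^{1-\epsilon}$.
\end{hypothesis}

Hypothesis~\ref{hyp:pc} is the search version of the planted clique hypothesis,
taken at every constant density as in \cite{hwx15}. Hypothesis~\ref{hyp:pds} says
that enumeration of seeds cannot be substantially improved below the
Kesten--Stigum threshold. Sohn and Wein \cite[Thm.~2.4]{sw25} prove that
polynomials of degree up to a small multiple of $1/\lambda$ fail in this range
(for a planted set with independent memberships). The hypothesis is what their
theorem predicts under the usual heuristic correspondence between degree and time
\cite{hopkins18}.

\begin{theorem}\label{thm:lb}
Fix $0\le\beta<\alpha<(1+\beta)/2$ and $\epsilon>0$. Let $f_\pm$ be regular,
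$a=n^{\alpha+o(1)}$, $h=n^{-\beta+o(1)}$ and $n^{-o(1)}\le\sigma\le1/2$. Consider
an algorithm for \cc, and assume that either
\begin{itemize}
\item[(i)] $\beta=0$, Hypothesis~\ref{hyp:pc} holds, and the running time is
polynomial; or
\item[(ii)] $\beta>0$, Hypothesis~\ref{hyp:pds} holds, and the running time is at
most $\exp(n^{\beta-\epsilon})$.
\end{itemize}
If the algorithm recovers at least $j\ge1/2$ clusters in expectation, then for all
large $n$,
\[
Q\ge n^{-\epsilon}\cdot\frac{jk}{h}.
\]
\end{theorem}

The conditions on $\alpha$ and $\beta$ describe the whole interior of the
conjectured hard range. There, Theorems~\ref{thm:ub} and~\ref{thm:lb} match up to
$n^{o(1)}$ for every $j$. In particular, complete recovery in polynomial time
takes $n^{\pm o(1)}k^2/h$ queries, on inputs whose information theoretic query
complexity is zero. The following is immediate.

\begin{corollary}\label{cor:threshold}
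Fix $B>1$, $0\le\beta<\alpha<1$ and $\tau\ge0$. Let $f_\pm$ be $B$-bounded
Bernoulli distributions, $a=n^{\alpha+o(1)}$, $h=n^{-\beta+o(1)}$,
$n^{-o(1)}\le\sigma\le1/2$ and $Q=n^\tau$. If $2-2\alpha+\beta<\max\{1,\tau\}$,
all clusters can be recovered in polynomial time with probability $1-o(1)$. If
$2-2\alpha+\beta>\max\{1,\tau\}$, this is impossible under
Hypotheses~\ref{hyp:pc} and~\ref{hyp:pds}.
\end{corollary}

In other words, the threshold $h\approx k^2/n$ becomes $h\approx k^2/(n+Q)$. Even
a linear number of adaptive queries does not change its exponent. The
polynomial-time query complexity jumps from $0$ to $n^{1+\Omega(1)}$ when the
Kesten--Stigum exponent is crossed.

The singletons may be a vanishing fraction of the elements, but our proof does
use them. Without any singletons we obtain only a weaker statement, which gives
the right exponent only near the information theoretic threshold.

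\vspace{0.1in}
\noindent{\bf Organization.}
Section~\ref{sec:lb} proves Theorems~\ref{thm:elim} and~\ref{thm:lb} and
Corollary~\ref{cor:threshold}. Section~\ref{sec:alg} proves Theorem~\ref{thm:ub}
and does not depend on Section~\ref{sec:lb}. Appendix~\ref{app:sbm} treats the SBM
without singletons, and Appendix~\ref{app:future} lists open questions.

\section{Lower Bound (Proofs of Theorems \ref{thm:elim} and \ref{thm:lb})}
\label{sec:lb}

The proof passes through a task that has no oracle. The \emph{one-cluster model}
is Problem~\ref{prob} with $N$ elements and a single cluster $S$ of size $a$. We
write $Y$ for its similarity matrix and put $\rho=a/N$. An \emph{$m$-guesser}
reads $Y$, asks no queries, and either fails or outputs a set $M\subseteq[N]$ of
size $m$. It \emph{succeeds} if $M\subseteq S$. A blind guess succeeds with
probability about $\rho^m$. Theorem~\ref{thm:elim} follows from two lemmas.

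\begin{lemma}[From queries to guesses]\label{lem:guess}
Fix $\epsilon\in(0,1)$, let $n$ be large in terms of $\epsilon$, and let
$\sigma k\ge n^\epsilon$. Suppose that \ALG\ runs in time $T$, asks at most $Q$
queries, and locates at least $j\ge1/2$ clusters in expectation. Let
$N=\sigma n+a$, and let $m$ be an integer with
\[
\frac{50}{\epsilon}+\frac{n^\epsilon Q}{\sigma^2jk}\le m\le\frac a3 .
\]
Then there is an $m$-guesser that runs in time $Tn^{O(1)}$ and succeeds with
probability at least $(n^{\epsilon/4}\rho)^m$.
\end{lemma}

\begin{lemma}[From guesses to recovery]\label{lem:amp}
Fix $B>1$ and $\delta\in(0,1)$, and let $C$ be large enough in terms of these.
Let $f_\pm$ be $B$-bounded, $n\ge C$, $ah\ge C\log n$, $4a\le N\le n$ and
$50\le m\le a/3$. If an $m$-guesser runs in time $T$ and succeeds with
probability at least $(n^\delta\rho)^m$, then $\PDS(N,a,p_C,q_C)$ can be solved
in time $Tn^{m+C}$.
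\end{lemma}

Here is where the saving of $k^2$ comes from. The guesser plants $k-1$ of the
clusters itself, and a typical cluster is touched by only $O(Q/k)$ queries. This
gives one factor of $k$. For the other, the guesser answers these queries
positively at a rate slightly above $1/k$, so that a correct negative answer is
almost free. Correct positive answers are improbable, but each one yields a member
of $S$ at better odds than a blind guess. The resulting success probability is
still tiny, and the guesser cannot tell when it has succeeded.
Lemma~\ref{lem:amp} shows that this is nevertheless enough to find all of $S$.

\subsection{From queries to guesses}

\begin{proof}[Proof of Lemma~\ref{lem:guess}]
Put $\pi=n^{\epsilon/2}\rho$. Since $\rho\le a/(\sigma n)\le1/(\sigma k)$,
\begin{equation}\label{eq:pi}
\frac1n\le\pi\le\frac{n^{\epsilon/2}}{\sigma k}\le\frac12 .
\end{equation}

\noindent{\bf Step 1: Hiding $S$ among $k$ clusters.}
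Call the $N$ elements of the input \emph{old}. The guesser adds $k-1$ clusters of
$a$ \emph{new} elements each, samples all similarity values that involve a new
element, and relabels the $n$ elements uniformly at random. The result is
distributed as an instance of Problem~\ref{prob} with $V_1=S$.

The \emph{true run} is the execution of \ALG\ on this instance with correct
answers. Say that a query \emph{touches} a cluster if it has an endpoint in it. A
query touches at most two clusters, so at most $j/2$ clusters are touched by more
than $4Q/j$ queries. Let $\cE$ be the event that the true run locates $S$ and
touches it at most $4Q/j$ times. The $k$ clusters are exchangeable, and hence
$\Pr(\cE)\ge(j-j/2)/k=j/(2k)$.

\vspace{0.05in}
\noindent{\bf Step 2: Simulating the oracle.}
The guesser runs \ALG\ and maintains a set $F$, initially empty. It knows the
correct answer to every query that involves a new element. Consider a query
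between two old elements, of which $i\in\{0,1,2\}$ lie outside $F$. With
probability $\pi^i$ the guesser answers ``yes'' and puts both elements in $F$.
Otherwise it answers ``no''.

As soon as $|F|\ge m$, the guesser stops and outputs $m$ elements of $F$. If
\ALG\ halts before that, the guesser picks one of its output blocks $U$ uniformly.
It adds uniformly random elements of $U\setminus F$ to $F$, one at a time, until
$|F|=m$, and outputs $F$. It fails if this does not produce $m$ old elements, or
if \ALG\ exceeds time $T$.

\vspace{0.05in}
\noindent{\bf Step 3: Bounding the probability of success.}
Fix an instance and coins of \ALG\ for which $\cE$ holds. We bound the probability
that the simulation agrees with the true run until it stops, and then outputs a
subset of $S$. While the two agree, we have $F\subseteq S$, so the queries with
$i=0$ are answered correctly.

A negative query with $i=1$ touches $S$, so there are at most $4Q/j$ of these.
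There are at most $Q$ negative queries with $i=2$. By \eqref{eq:pi}, the bound
$j\le k$ and the choice of $m$, the negative answers contribute a factor of at
least
\[
(1-\pi)^{4Q/j}(1-\pi^2)^Q\ge
\exp\Big(-\frac{8n^{\epsilon/2}Q}{\sigma jk}-\frac{2n^\epsilon Q}{\sigma^2k^2}\Big)
\ge e^{-3m}.
\]
The positive answers contribute exactly one factor $\pi$ for each element that
they add to $F$.

If \ALG\ halts with $|F|<m$, then $U$ is a block that locates $S$ with probability
at least $1/n$. In that case each further element lies in $S$ with conditional
probability at least
\[
\frac{a/2-m}{\sigma n^{1-\epsilon}}\ge\frac{n^\epsilon\rho}{6}\ge\pi .
\]
In all cases at most $m+1$ elements enter $F$. The guesser therefore succeeds with
probability at least
\[
\frac j{2k}\cdot\frac1n\cdot\pi^{m+1}e^{-3m}
\ge\frac1{4n^3}\Big(\frac{n^{\epsilon/2}\rho}{e^3}\Big)^m
\ge(n^{\epsilon/4}\rho)^m .
\]
The last step uses $n^{\epsilon m/8}\ge n^6\ge4n^3$ and $n^{\epsilon/8}\ge e^3$.
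\end{proof}

\subsection{Two tools}

The success probability of a guesser could be concentrated on very rare inputs.
To spread it out, we generate the input $Y$ from a stronger instance $X$ by adding
noise. The next lemma implies that an event of probability $\phi$ for $Y$ has,
for most $X$, conditional probability at least about $\phi^{1+O(\gamma)}$. It is
essential for us that the exponent is close to $1$, and that nothing depends on
the dimension or on how rare the individual symbols are.

Call a pair $(X,Y)$ of finitely valued random variables
\emph{$(c,\eta)$-smoothing} if for every $g\ge0$,
\[
\avg[g(Y)\mid X]\ge c\,\avg g(Y)\qquad\text{and}\qquad
\Var\big(\avg[g(Y)\mid X]\big)\le\eta\Var g(Y).
\]

\begin{lemma}[A reverse hypercontractive inequality]\label{lem:rhc}
Let $c,\gamma\in(0,1)$ and $\eta=\frac\gamma2c^{3+2/\gamma}$. Let
$(X_1,Y_1),\dots,(X_d,Y_d)$ be independent $(c,\eta)$-smoothing pairs, and write
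$X=(X_e)_e$, $Y=(Y_e)_e$. Then for every $g\ge0$,
\[
\avg\log\avg[g(Y)\mid X]\ge\frac1{1-\gamma}\log\avg\,g(Y)^{1-\gamma}.
\]
\end{lemma}

\begin{proof}
Write $s=1-\gamma$. By adding a constant that tends to zero, we may assume $g>0$.

First let $d=1$. Scale $g$ so that $\avg g^s=1$; then $\avg g\ge1$. Put
$\Lambda=c^{-1/\gamma}>1$ and $b=\gamma c/(2\Lambda^2)$, so that $\eta=bc^2$. For
all $t>0$,
\begin{equation}\label{eq:point}
\min\{t,\Lambda\}+c\,(t-\Lambda)_+\ \ge\
1+\frac{t^s-1}{s}+b\,(\min\{t,\Lambda\}-1)^2 .
\end{equation}
Indeed, the function $t-1-(t^s-1)/s$ and its derivative vanish at $1$, and on
$(0,\Lambda]$ its second derivative is $\gamma t^{-1-\gamma}\ge\gamma c/\Lambda\ge2b$.
This proves \eqref{eq:point} for $t\le\Lambda$. Beyond $\Lambda$, the left side
has slope $c$ and the right side has slope $t^{-\gamma}\le c$.

Let $g_1=\min\{g,\Lambda\}$, $g_2=g-g_1$ and $v=\avg(g_1-1)^2$. Then
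$v\le\Lambda^2$, so $bv\le1/2$. Define $Z=\avg[g_1\mid X]+c\,\avg g_2$. The
smoothing property and \eqref{eq:point} give
\[
c\le Z\le\avg[g\mid X],\qquad \Var Z\le\eta v,\qquad \avg Z\ge1+bv .
\]
The second derivative of $\log$ is at least $-1/c^2$ on $[c,\infty)$. Hence
\[
\avg\log\avg[g\mid X]\ge\avg\log Z\ge\log\avg Z-\frac{\Var Z}{2c^2}
\ge\frac{bv}2-\frac{\eta v}{2c^2}=0,
\]
which is the claim for $d=1$.

The general case is the usual tensorization. Write $X=(X_1,X')$, $Y=(Y_1,Y')$ and
$G(y_1,X')=\avg[g(y_1,Y')\mid X']$. Then
\begin{align*}
\avg\log\avg[g\mid X]
&\ge\frac1s\,\avg_{X'}\log\avg_{Y_1}\exp\big(s\log G(Y_1,X')\big)\\
&\ge\frac1s\log\avg_{Y_1}\exp\big(s\,\avg_{X'}\log G(Y_1,X')\big)
\ \ge\ \frac1s\log\avg\,g(Y)^s .
\end{align*}
The three inequalities are the case $d=1$ for fixed $X'$, Jensen's inequality for
the convex functional $\xi\mapsto\log\avg e^{\xi(Y_1)}$, and the induction
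hypothesis for fixed $Y_1$.
\end{proof}

The second tool produces smoothing pairs from the edges of a graph. A channel
\emph{maps $(p,q)$ to $(F_+,F_-)$} if it turns a $\Ber(p)$ bit into a sample of
$F_+$ and a $\Ber(q)$ bit into a sample of $F_-$. Such a channel can be applied to
every entry of an adjacency matrix without knowing $S$.

\begin{lemma}\label{lem:channel}
Let $f_\pm$ be $B$-bounded.
\begin{itemize}
\item[(a)] Let $x>0$, $0<y\le1$, $q=y/(x+y)$ and $p=(1+x)q$. If
$(1-y)F_-\le F_+\le(1+x)F_-$, then some channel maps $(p,q)$ to $(F_+,F_-)$.
\item[(b)] For $A\ge2$, some channel maps $(p_A,q_A)$ to $(f_+,f_-)$ in such a way
that, under either input distribution, the pair (input, output) is
$\big(\frac1{2B^2},\frac{B^2}A\big)$-smoothing.
\item[(c)] If $A\ge1$, $r$ is a positive integer and $C\ge(1+AB)^r$, then some
channel maps $(p_C,q_C)$ to $(\Ber(p_A)^{\otimes r},\Ber(q_A)^{\otimes r})$.
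\end{itemize}
\end{lemma}

\begin{proof}
(a) On inputs $0$ and $1$, respectively, sample from
\[
K_0=F_--\frac{F_+-F_-}{x},\qquad K_1=F_-+\frac{F_+-F_-}{y}.
\]
These are nonnegative by assumption and have total mass $1$. A $\Ber(t)$ input
gives the output distribution $F_-+\big(\frac ty-\frac{1-t}x\big)(F_+-F_-)$. The
coefficient is $0$ for $t=q$. It is $1$ for $t=p$, because $1-p=(1-y)(1-q)$.

(b) Use this channel with $x=x_A$, $y=y_A$ and $F_\pm=f_\pm$. Then
$K_0\ge(1-\Delta_+/x)f_-\ge f_-/2$ and
$K_1\ge(1-\Delta_-/y)f_-\ge\min\{1/2,1/B\}f_-$. So both are at least
$f_\pm/(2B^2)$, which is the first smoothing condition.

For the second, let $D=\avg_+g-\avg_-g=\avg_-[\psi g]$. By the Cauchy--Schwarz
inequality and \eqref{eq:div}, $D^2\le\Delta_+\Delta_-\Var_-g$. The means of $g$
under $K_1$ and $K_0$ differ by $(1/x+1/y)D$. For a $\Ber(q_A)$ input, the
variance of the conditional mean is therefore
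\[
q_A(1-q_A)\Big(\frac1x+\frac1y\Big)^2D^2=\frac{D^2}{xy}\le\frac{\Var_-g}{A}.
\]
For a $\Ber(p_A)$ input it is $(1+x)(1-y)D^2/(xy)$. This is zero if $y=1$.
Otherwise $xy=A^2\Delta_+\Delta_-$. Since $1+x\le AB$ and $\Var_-g\le B\Var_+g$,
the variance is then at most $(B^2/A)\Var_+g$.

(c) By (a), it suffices that $(1+x_A)^r\le1+x_C$ and $(1-y_A)^r\ge1-y_C$. By
convexity, $(1+At)^r\le1+(1+AB)^rt$ for $0\le t\le B$, which gives the first
inequality. The second follows from $(1-y_A)^r\ge\max\{0,1-rA\Delta_-\}$ and
$C\ge rA$.
\end{proof}

\subsection{From guesses to recovery}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Set
\[
R=\lceil16/\delta\rceil,\qquad \gamma=\frac{\delta}{400R},\qquad
c=\frac1{2B^2},\qquad A=\frac{B^2}{\eta},
\]
with $\eta$ as in Lemma~\ref{lem:rhc}; note that $A\ge2$. These depend only on $B$
and $\delta$. We take $C\ge(1+AB)^{R+1}$ and large enough for the estimates below.
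Write $K=\binom Nm\le n^m$. Call an $m$-set $M$ \emph{true} if $M\subseteq S$, and
\emph{bad} if $|M\cap S|\le\delta m/8$.

\vspace{0.05in}
\noindent{\bf Step 1: A true set is guessed more often than a bad set.}
Relabel the input of the guesser uniformly at random and undo the relabeling on
its output. This preserves the success probability. Given $S$, the probability of
outputting a particular set $M$ now depends only on $i=|M\cap S|$; call it
$\phi_i$. Since $\binom am\le\rho^mK$,
\begin{equation}\label{eq:true}
\phi_m\ge\frac{(n^\delta\rho)^m}{\binom am}\ge\frac{n^{\delta m}}K .
\end{equation}
At least $\binom{N-a}{m-i}$ sets meet $S$ in exactly $i$ elements, and their
probabilities sum to at most $1$. Also
$K\le N^i\binom N{m-i}\le N^i2^m\binom{N-a}{m-i}$, because $N-m\ge2a$. Hence
\begin{equation}\label{eq:bad}
\phi_i\le\frac{2^mn^i}K\le\frac{n^{\delta m/4}}K\qquad\text{for }i\le\delta m/8 .
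\end{equation}

\noindent{\bf Step 2: Building lists.}
We are given a graph from $\PDS(N,a,p_C,q_C)$. By Lemma~\ref{lem:channel}(c), we
turn it into graphs $X^{(0)},\dots,X^{(R)}$ from $\PDS(N,a,p_A,q_A)$ that have the
same planted set $S$ and are independent given $S$. Let
$J=\lceil Kn^{-\delta m/2}\rceil$. By \eqref{eq:true} we have $K\ge n^{\delta m}$,
so $J\le2Kn^{-\delta m/2}$.

For each $r=1,\dots,R$, repeat the following $J$ times with fresh randomness: pass
$X^{(r)}$ through the channel of Lemma~\ref{lem:channel}(b), and run the guesser
on the resulting matrix $Y$. Each such $Y$ follows the one-cluster model with
cluster $S$. Let $\cL_r$ be the list of outputs. A set \emph{survives} if it lies
in all of $\cL_1,\dots,\cL_R$. The lists are independent given $S$. In the next
two steps we condition on $S$.

\vspace{0.05in}
\noindent{\bf Step 3: No bad set survives.}
By \eqref{eq:bad}, a bad set lies in $\cL_r$ with probability at most
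$2n^{-\delta m/4}\le n^{-\delta m/8}$. It thus survives with probability at most
$n^{-\delta mR/8}\le n^{-2m}$. With probability at least $1-n^{-m}$, no bad set
survives.

\vspace{0.05in}
\noindent{\bf Step 4: Each true set is likely to survive.}
Fix a true set $M$ and an index $r$. Let $g(Y)\in[0,1]$ be the probability that
the guesser outputs $M$ on input $Y$, and let $G=\avg[g(Y)\mid X^{(r)}]$. Then
$\avg G=\phi_m$. The pairs $(X^{(r)}_{u,v},Y_{u,v})$ are independent and
$(c,\eta)$-smoothing. Since $g^{1-\gamma}\ge g$, Lemma~\ref{lem:rhc} gives
\[
\avg\log G\ge\frac{\log\phi_m}{1-\gamma}\ge(1+2\gamma)\log\phi_m .
\]
So $Z=\log(\phi_m/G)$ satisfies $\avg Z\le2\gamma\log(1/\phi_m)\le2\gamma m\log n$.
The negative part of $Z$ is at most $e^{-Z}$, which has mean $1$. Therefore
$\avg Z_+\le2\gamma m\log n+1\le3\gamma m\log n$, and Markov's inequality gives
\[
\Pr\big(G<n^{-\delta m/4}\phi_m\big)\le\frac{12\gamma}{\delta}=\frac{0.03}R .
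\]
Outside this event, $JG\ge n^{\delta m/4}$ by \eqref{eq:true}. Given $X^{(r)}$, the
$J$ runs are independent, so they all miss $M$ with probability at most
$\exp(-n^{\delta m/4})\le0.01/R$. Summing over $r$, we find that $M$ survives with
probability at least $0.96$.

\vspace{0.05in}
\noindent{\bf Step 5: Collecting disjoint survivors.}
Fix in advance $\lfloor a/(3m)\rfloor\ge a/(6m)$ disjoint subsets of $[N]$, called
\emph{cells}, each of size $\lceil2m/\rho\rceil\le3m/\rho$. From every cell that
contains a survivor choose one, and let $U$ be the union of the chosen sets.

The number of elements of $S$ in a cell is hypergeometric, with mean at least $2m$
and variance at most its mean. By Chebyshev's inequality, it is less than $m$ with
probability at most $2/m\le0.04$. Otherwise, Step~4 applies to the first $m$ of
these elements. So a given cell has no survivor with probability at most $0.08$.
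By Markov's inequality, more than half of the cells have no survivor with
probability at most $0.16$. Together with Step~3, with probability at least
$0.84-n^{-m}$,
\begin{equation}\label{eq:U}
|U|\ge a/12\qquad\text{and}\qquad|U\cap S|\ge\kappa|U|,\quad\text{where }
\kappa=\delta/8 .
\end{equation}

\noindent{\bf Step 6: Recovering $S$.}
Turn the unused graph $X^{(0)}$ into a matrix $Y$ of the one-cluster model. It is
independent of $U$ given $S$. Output all $v\in[N]$ whose score
$\sum_{u\in U\setminus\{v\}}\psi(Y_{u,v})$ exceeds $\theta=\kappa|U|\chi^2/3$.

Condition on $S$ and $U$ satisfying \eqref{eq:U}. We have $\avg_-\psi=0$,
$\avg_+\psi=\chi^2$ and $\avg_\pm\psi^2\le B\chi^2$, and the values of $\psi$ lie
in an interval of length $B$. The mean score is $0$ for $v\notin S$. For $v\in S$
it is at least $(\kappa|U|-1)\chi^2\ge2\theta$, since $a$ is large. By Bernstein's
inequality, $v$ is misclassified with probability at most
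\[
\exp\Big(-\frac{\theta^2}{2B|U|\chi^2+2B\theta/3}\Big)
\le\exp\Big(-\frac{\kappa^2|U|\chi^2}{27B}\Big)\le n^{-2},
\]
because $|U|\chi^2\ge ah/6\ge(C/6)\log n$. So the output equals $S$ with
probability at least $0.84-2/n\ge2/3$. We ran the guesser $RJ\le Rn^m$ times, and
the lists can be intersected by sorting. This gives the stated running time.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:elim}]
Let $N=\sigma n+a$ and $m=\lceil50/\epsilon+n^\epsilon Q/(\sigma^2jk)\rceil$. We
have $N\le n$ and $a/N\le n^{-\epsilon}\le1/4$. If $m\le a/3$, apply
Lemma~\ref{lem:guess} and then Lemma~\ref{lem:amp} with $\delta=\epsilon/4$. If
$m>a/3$, convert the graph to the one-cluster model by Lemma~\ref{lem:channel}(b),
and apply Theorem~\ref{thm:ub}(b) with $N$ elements. This succeeds with
probability $1-O(1/N)$ and takes time $n^{O(\log n/h)}\le n^{O(a)}\le n^{O(m)}$.
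In both cases the time bound holds for a large enough $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
The assumptions imply $\alpha<1$. Decreasing $\epsilon$ strengthens the statement,
so assume $\epsilon<1-\alpha$, and in case (ii) also $\epsilon<\beta$. Suppose that
$Q<n^{-\epsilon}jk/h$ for infinitely many $n$. Since
$\sigma k=n^{1-\alpha+o(1)}$ and $ah=n^{\alpha-\beta+o(1)}$,
Theorem~\ref{thm:elim} applies with $\epsilon/2$. It solves $\PDS(N,a,p_C,q_C)$,
with $N=n^{1-o(1)}$, in time
\[
T\cdot n^{C(1+n^{\beta-\epsilon/2+o(1)})}.
\]

In case (i) this is polynomial. Lemma~\ref{lem:channel}(a), with $x=CB$ and $y=1$,
converts $\PDS(N,a,1,\frac1{1+CB})$ into $\PDS(N,a,p_C,q_C)$. As $0<\alpha<1/2$,
this contradicts Hypothesis~\ref{hyp:pc}.

In case (ii) the time is $\exp(n^{\beta-\epsilon/2+o(1)})$. By \eqref{eq:div} and
regularity, the signal-to-noise ratio of $(p_C,q_C)$ is $\lambda=N^{-\beta+o(1)}$.
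Also $p_C/q_C\le1+CB$, $a\lambda\ge1$, and $a^2\lambda=N^{2\alpha-\beta+o(1)}$ with
$2\alpha-\beta<1$. This contradicts Hypothesis~\ref{hyp:pds}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
We have $k^2/h=n^{2-2\alpha+\beta+o(1)}$. If $2-2\alpha+\beta>\max\{1,\tau\}$, use
Theorem~\ref{thm:lb} with $j=k/2$. If $2-2\alpha+\beta<\tau$, use
Theorem~\ref{thm:ub}(a) with $j=k$. Finally let $2-2\alpha+\beta<1$. Name the two
symbols so that $f_+=\Ber(p)$ and $f_-=\Ber(q)$ with $p>q$. Chen and Xu \cite{cx16}
show that a convex program recovers all clusters with probability $1-o(1)$, in
polynomial time and without queries, provided that
\[
a^2(p-q)^2\ge c_1\big(p(1-q)\,a\log n+q(1-q)\,n\big)
\]
for an absolute constant $c_1$. This holds here, since $p\le Bq$,
$a\chi^2\gg\log n$ and $a^2\chi^2\gg n$.
\end{proof}

\section{Algorithms}\label{sec:alg}

Both algorithms use one statistic. For disjoint sets $A,A'\subseteq V$ let
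\[
\ell(A,A')=\sum_{u\in A,\,v\in A'}\log\frac{f_+(w_{u,v})}{f_-(w_{u,v})}.
\]
Call $(A,A')$ \emph{pure} if either every pair in $A\times A'$ lies inside a
cluster, or none does. A pure pair is \emph{misleading} if $\ell(A,A')\le0$ in the
first case, or $\ell(A,A')\ge0$ in the second. Since $\sum_w\sqrt{f_+(w)f_-(w)}=1-h$,
Markov's inequality for $e^{\mp\ell/2}$ shows that, given the clusters,
\begin{equation}\label{eq:bh}
\Pr\big((A,A')\text{ is misleading}\big)\le e^{-h|A||A'|}.
\end{equation}
Throughout this section $s=\lceil4\log n/h\rceil$. As $ah\ge40\log n$, we have
$a\ge8s$.

\subsection{A polynomial-time algorithm}
Let $n_1=\lceil12j\log n\rceil$, $n_2=\lceil32k\log n\rceil$ and $n_3=8ks$. Then
$n_1\le n_2\le n_3\le n$.

\vspace{0.05in}
\noindent{\bf Phase 1. Finding representatives.}
Query all pairs of distinct elements in $[n_1]\times[n_2]$. Among the elements of
$[n_1]$ that received a positive answer, choose $j$ from different clusters.

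\vspace{0.05in}
\noindent{\bf Phase 2. Growing seeds.}
Query each representative with all other elements of $[n_3]$. For a representative
of $V_i$, this gives the seed $V_i\cap[n_3]$.

\vspace{0.05in}
\noindent{\bf Phase 3. Classifying the rest.}
Extend each seed $M$ by all $v>n_3$ with $\ell(\{v\},M)>0$. Output these sets, and
the remaining elements as singletons.

\begin{proof}[Proof of Theorem~\ref{thm:ub}(a)]
The number of queries is at most $n_1n_2+jn_3$, as claimed. Since $\sigma\le1/2$,
each cluster contains at least a fraction $1/(2k)$ of $V$. If $[n_1]$ meets fewer
than $j$ clusters, it avoids some $k-j+1$ of them. With $\mu=\min\{j,k-j+1\}$, this
has probability at most
\[
\binom k{j-1}\exp\Big(-\frac{n_1(k-j+1)}{2k}\Big)\le n^{\mu}\,n^{-3\mu}\le n^{-2}.
\]
The means of $|V_i\cap[n_2]|$ and $|V_i\cap[n_3]|$ are at least $16\log n$ and
$4s\ge16\log n$, respectively. By the Chernoff bound for sampling without
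replacement, each is below half its mean with probability at most $n^{-2}$. So with
probability $1-O(1/n)$, Phase~1 finds $j$ representatives and every seed has at
least $s$ elements. The seeds do not depend on $W$. By \eqref{eq:bh}, Phase~3 errs
with probability at most $n^2e^{-hs}\le n^{-2}$.
\end{proof}

\subsection{An algorithm without queries}
Here we try every possible seed and then discard the wrong outcomes.

\vspace{0.05in}
\noindent{\bf Phase 1. Listing candidates.}
For each $s$-set $M$, form $M\cup\{v\notin M:\ell(\{v\},M)>0\}$. Keep this set as a
\emph{candidate} if it has size $a$.

\vspace{0.05in}
\noindent{\bf Phase 2. Testing candidates.}
Accept a candidate $U$ if
\begin{itemize}
\item[(2A)] $\ell(A,A')>0$ for all disjoint $s$-subsets $A,A'$ of $U$, and
\item[(2B)] $\ell(U\setminus U',U\cap U')>0$ for every candidate $U'\ne U$ with
$|U\cap U'|\ge a/2$.
\end{itemize}
Output the accepted candidates, and the remaining elements as singletons.

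\begin{proof}[Proof of Theorem~\ref{thm:ub}(b)]
The running time is $n^{O(s)}$. Let $M_i$ consist of the first $s$ elements of
$V_i$. Consider three families of pure pairs: all $(\{v\},M_i)$ with $v\notin M_i$;
all pure pairs of $s$-sets; and all pure pairs $(A,A')$ with $A'$ inside a cluster,
$|A|=r$ and $|A'|=a-r$, where $1\le r\le a/2$. By \eqref{eq:bh}, one of these is
misleading with probability at most
\[
n^2e^{-hs}+n^{2s}e^{-hs^2}+k\sum_{r\ge1}n^{2r}e^{-hra/2}=O(n^{-2}).
\]
Suppose that none is. The first family shows that every $V_i$ is a candidate. The
second and third show that it is accepted.

Conversely, let $U$ be accepted. By (2A), $U$ does not contain two disjoint
$s$-sets such that no cluster meets both. If every cluster had fewer than $s$
elements in $U$, we could collect whole sets $U\cap V_i$ and singletons until we
had between $s$ and $2s$ elements. At least $s$ elements would remain, which would
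give two such sets. So $|U\cap V_i|\ge s$ for some $i$, and then
$|U\setminus V_i|<s\le a/2$. If $U\ne V_i$, the pair $(U\setminus V_i,U\cap V_i)$
belongs to the third family and has $\ell<0$. This violates (2B) with $U'=V_i$.
Hence $U=V_i$.
\end{proof}

\vspace{0.1in}
\noindent{\bf Discussion.}
The quantity $k^2/h$ now has two separate explanations. For clusters of size about
$1/h$, it is the number of queries needed to determine the clustering \cite{ms17}.
For larger clusters, up to the Kesten--Stigum threshold and subject to the two
hypotheses, it is the number needed to find efficiently a clustering that is
already determined. Without any hypothesis, Theorem~\ref{thm:elim} says what a
polynomial improvement in that range would entail: a polynomial-time algorithm for
planted clique at some constant density, or a smaller exponent in the
subexponential running time for planted dense subgraph.

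\appendix

\section{Zero Singletons and the Stochastic Block Model}\label{app:sbm}

When $\sigma=0$, a reduction that plants $k-1$ clusters knows the last one too, so
the proof of Lemma~\ref{lem:guess} has nothing to hide. One can hide $t$ clusters
instead. This gives a weaker elimination result, which holds for arbitrary $f_\pm$
and does not change them.

\begin{proposition}\label{prop:sbm}
Let $n=ka$ and $2\le t\le k$. Suppose that \ALG\ runs in time $T$, asks at most $Q$
queries, and recovers all $k$ clusters with probability at least $9/10$. Then there
is an algorithm without queries for the model with $t$ clusters of size $a$, no
singletons and the same $f_\pm$, which runs in time $T\cdot n^{O(1+Qt^2/k^2)}$ and
outputs a list that contains the true partition with probability at least $4/5$.
\end{proposition}

\begin{proof}
We may assume that \ALG\ never repeats a query, so $Q\le n^2$. Add $k-t$ new
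clusters and relabel the elements at random. The $t$ old clusters form a uniformly
random subset of the $k$ clusters, independent of the true run. A negative query
joins two different clusters, so both of its endpoints are old with probability
$\frac{t(t-1)}{k(k-1)}\le t^2/k^2$. With probability at least $9/10$, the true run
thus has at most $r=\lfloor10Qt^2/k^2\rfloor$ negative queries between old elements.

For every $I\subseteq[Q]$ with $|I|\le r$, run \ALG\ for at most $T$ steps, always
with the same coins. Answer queries that involve a new element correctly. Answer a
query between old elements with ``no'' exactly when its index lies in $I$. List the
outputs, restricted to the old elements. There are at most $(Q+1)^r$ runs. With
probability at least $4/5$, the true run is among them and its output is correct.
\end{proof}

If the true partition is the unique maximum likelihood partition into $t$ equal
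parts, it can be picked out of the list. For $B$-bounded Bernoulli distributions
this holds with high probability once $ah\ge C\log n$, for a constant $C=C(B)$
\cite{cx16}.

Let $h$ be polynomially small, and take $t=\lceil n^\epsilon ah\rceil\le k$. The
model with $t$ clusters then lies below its Kesten--Stigum threshold by a factor
$n^\epsilon$. Suppose that recovery in such models needs time $\exp(h^{-1+o(1)})$.
This is the analogue of Hypothesis~\ref{hyp:pds} for the SBM, and is a further
assumption. Letting $\epsilon\to0$ in Proposition~\ref{prop:sbm} shows that
polynomial-time algorithms need
\[
Q\ge n^{-o(1)}\cdot\frac{k^2}{h}\cdot\frac1{(ah)^2}.
\]
This matches Theorem~\ref{thm:ub}(a) when $ah=n^{o(1)}$, and falls short by the
factor $(ah)^2$ in general.

\section{Connections and Future Directions}\label{app:future}

Lemma~\ref{lem:amp} does not mention queries. It is a direct product theorem for
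planted dense subgraph: unless a constant-factor stronger instance can be solved
in time $n^{m+O(1)}$, no efficient algorithm names $m$ planted vertices with
probability $(n^\delta\rho)^m$. It may therefore be useful for other oracles whose
answers can be guessed cheaply.

Several questions remain. We expect Theorem~\ref{thm:lb} to hold with no singletons
at all, but have not proved this. Our reduction loses a constant factor in the
signal and a factor $n^{o(1)}$ in the number of queries, so it does not describe the
window in which $nh/k^2$ is constant. It also needs a bounded likelihood ratio. If
some similarity value is polynomially more likely inside clusters, then pairs with
that value make much better queries than random pairs, and we expect the answer to
depend on more than $h$. Finally, we do not know whether the factor $1/h$ can be
derived from a hypothesis about polynomial time alone.

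\end{document}
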